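# Price of Linearity in Retrofit Control: A Rank Dichotomy for Stable Subsystems in Finite-Gain Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask how much local performance is lost by restricting retrofit controllers to be linear and time-invariant (LTI). The subsystem is stable and LTI. Stability must be preserved for every finite-gain environment, including time-varying ones, and performance is the $L_2$-gain of the isolated subsystem that persists under small measurement noise. First, under a constant-rank condition, we prove that no causal controller improves on the LTI optimum unless both the actuators and the sensors are redundant with respect to the interaction. Next, we determine the nonlinear optimum exactly for a class of such doubly redundant subsystems with real right-half-plane zeros. As a consequence, every doubly redundant interaction structure has a performance channel whose open-loop gain of 1 cannot be reduced by any LTI retrofit controller, but can be brought arbitrarily close to 0 by nonlinear ones. Finally, we demonstrate this infinite gap with a four-state subsystem and a six-state controller in closed form.

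## I. Introduction

A large network is usually upgraded by many designers, each of whom knows only one subsystem. Retrofit control [1], [2] makes such work safe by requiring every add-on controller to preserve stability for all environments with which the preexisting system is stable. Ishizaki, Sasahara, Inoue, Kawaguchi, and Imura [1] proved that an LTI controller for a stable subsystem has this property exactly when its Youla parameter $Q$ is stable and satisfies

$$G_{wu}QG_{yv}=0. \tag{1}$$

They then build a modular design method in which each designer optimizes an isolated subsystem subject to (1).

This characterization has been extended to unstable subsystems and general output rectifiers [3], and to the use of approximate environment models [4]. A rectifier for nonlinear systems appears in [2]. In suitable coordinates, (1) says that $Q$ is block triangular, so the best LTI design is a nested $\mathcal H_\infty$ problem of the kind solved in [5]. To our knowledge, the published work does not say whether a nonlinear retrofit controller can do better on a linear subsystem.

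Classical results suggest that it cannot. Nonlinear time-varying control does not improve the unconstrained $\mathcal H_\infty$ optimum [6], or the stability margin against unstructured norm-bounded uncertainty [7]. Well-known advantages of nonlinearity concern other problems, such as stochastic teams [8], peak-to-peak gain [9], and simultaneous stabilization [10].

For retrofit control, the answer depends on two ranks. Call a subsystem *doubly redundant* if

$$0<\operatorname{rank}G_{wu}<\dim u,\qquad 0<\operatorname{rank}G_{yv}<\dim y. \tag{2}$$

Our contributions, all for stable LTI subsystems, are as follows. First, if (2) fails and the performance channel satisfies a constant-rank condition, the LTI optimum is a lower bound for all causal retrofit controllers (Theorem 1). Second, for a doubly redundant class described by stable matrices $A,B,C$, where $B$ and $C$ are nonsingular on the extended imaginary axis and the right-half-plane zeros of $C$ are real, the linear and nonlinear optima are, respectively,

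$$\inf_{X,Y\in\mathcal{RH}_\infty}\ \sup_{\Re s>0}\|(A+BX+YC)(s)\|
\quad\text{and}\quad
\sup_{\Re s>0}\ \min_{X,Y}\|A(s)+B(s)X+YC(s)\|$$

(Theorem 2). Thus nonlinearity removes the entire cost of analytic interpolation. Together, these results show that the worst ratio between the two optima, over constant-rank performance channels, is infinite under (2) and is 1 otherwise (Theorem 3). The controllers that we construct are finite-dimensional, time-invariant, and Lipschitz, and they satisfy (1) as an operator identity.

We allow time-varying and nonlinear environments, because one designer's environment contains the controllers of the others. Our constructions therefore meet a stronger requirement than that of [1], while our lower bounds use linear *periodic* environments. Performance is required to tolerate small measurement noise, which is automatic for Lipschitz controllers.

Section II gives an example and formulates the problem. Section III states the three theorems. Section IV treats multiple designers, Section V gives an explicit controller, and Section VI concludes. The longer proofs are in the appendices.

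**Notation** Signals are real. Those defined on $[0,\infty)$ are extended by zero, and systems start at rest. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb R)$, and $\|\cdot\|_t$ for the norm on $(-\infty,t]$. Matrices carry the spectral norm. The delay by $\tau$ is $S_\tau$, the restrictions to negative and positive times are $P_-$ and $P_+$, and $G^*$ is the adjoint of $G$ on $L_2(\mathbb R)$. The *extended axis* is $j\mathbb R\cup\{\infty\}$.

A causal operator $Q$ on locally square-integrable signals *has gain $k$* if $\|Q(y)\|_t\le k\|y\|_t$ for all $y$ and $t$. It is *Lipschitz* with constant $k$ if, in addition, $\|Q(y)-Q(y')\|_t\le k\|y-y'\|_t$. The projection of $z$ onto the ball of radius $r\geq0$ is $\operatorname{sat}(z;r)$. It is 1-Lipschitz in each argument.

## II. Preliminaries

### A. Motivating Example

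Let $b(s)=(s-1)/(s+1)$, and consider the four-state subsystem

$$w=u_1,\qquad z=bd+u_1+b^2u_2,\qquad y_1=b^2d,\qquad y_2=d+v. \tag{3}$$

Here $v$ and $w$ are the interaction input and output, $d$ is the disturbance, and $z$ is the evaluation output. The law $u_1=-by_2$ rejects $d$ in isolation, but it closes a loop through the environment. Constraint (1) forbids a linear $u_1$ to use $y_2$.

Every LTI retrofit controller therefore gives $z=b(1+bX)d$ in isolation, for some $X\in\mathcal{RH}_\infty$. Since $b$ is all-pass and $b(1)=0$,

$$\|b(1+bX)\|_\infty\ge1. \tag{4}$$

Thus no LTI retrofit controller is better than $u=0$. We will see that nonlinear retrofit controllers make this gain arbitrarily small.

### B. Problem Formulation

*1) System Description:* As in [1], the subsystem $G$ maps $(v,d,u)$ to $(w,z,y)$ and has blocks $G_{wv},G_{wd},\dots,G_{yu}$. The following is assumed throughout.

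**Assumption 1:** $G\in\mathcal{RH}_\infty$.

We describe the controller and the environment by their Youla parameters:

$$u=Q(y-G_{yu}u),\qquad v=\overline Q(w-G_{wv}v).$$

Any controller that forms a well-posed finite-gain loop with $G$ has this form, with $Q$ the map from an additive perturbation of $y$ to $u$. The same holds for environments. From now on, $y$ denotes the argument of $Q$, and a *finite-gain environment* is one for which $\overline Q$ has finite gain. The feedback system becomes

$$u=Q(G_{yv}v+n_y),\qquad v=\overline Q(G_{wu}u+n_w), \tag{5}$$

where $n_y$ and $n_w$ collect the effects of $d$ and of other perturbations. We call (5) *stable* if, for some $c$, all solutions satisfy $\|(u,v)\|_t\le c\|(n_y,n_w)\|_t$ for all $t$.

**Definition 1:** A finite-gain $Q$ is a *retrofit controller* if (5) is stable for every finite-gain $\overline Q$.

**Lemma 1:** If $Q$ is Lipschitz and $G_{wu}Q(G_{yv}v)=0$ for all $v$, then $Q$ is a retrofit controller.

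*Proof:* Subtracting $G_{wu}Q(G_{yv}v)=0$ from $G_{wu}u$ gives $\|G_{wu}u\|_t\le k\|G_{wu}\|_\infty\|n_y\|_t$. This bounds $v$, and then $u$. ∎

*2) Performance:* We use the following measure for the isolated subsystem.

**Definition 2:** $Q$ *attains the level $\gamma\geq0$ with constant $k$* if it has gain $k$ and

$$\|G_{zd}d+G_{zu}Q(G_{yd}d+n)\|\le\gamma\|d\|+k\|n\| \tag{6}$$

for all $d,n\in L_2[0,\infty)$. The infimum of the levels attained with some constant is denoted by $J(Q)$.

The noise term excludes discontinuous laws that rely on perfectly exact measurements. If $Q$ is Lipschitz, $J(Q)$ is just the $L_2$-gain from $d$ to $z$. The same holds for every finite-gain $Q$ if $G_{yd}$ has a right inverse in $\mathcal{RH}_\infty$, since $n$ can then be absorbed into $d$. By causality, (6) also holds for truncated norms.

Let $J_{\rm lin}$ be the infimum of $J$ over all $Q\in\mathcal{RH}_\infty$ satisfying (1), and let $J_{\rm nl}$ be its infimum over all retrofit controllers. Lemma 1 gives $J_{\rm nl}\le J_{\rm lin}$.

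**Problem 1:** Given $G_{wu}$ and $G_{yv}$, determine how far $J_{\rm nl}$ can fall below $J_{\rm lin}$ as the *performance channel* $(G_{zd},G_{zu},G_{yd})$ varies.

*3) Coordinates:* Unimodular transformations of $u$ and $y$ change neither optimum. By the Smith form over $\mathcal{RH}_\infty$ [11], we may therefore assume that

$$G_{wu}=\begin{bmatrix}G_{wu_1}&0\end{bmatrix},\qquad G_{yv}=\begin{bmatrix}0\\G_{y_2v}\end{bmatrix},$$

where $G_{wu_1}$ has full column rank and $G_{y_2v}$ has full row rank as rational matrices. The signal $y_1$ is the rectified output, and $u_2$ is an input hidden from the environment. For LTI $Q$, constraint (1) reads $Q_{12}=0$. Condition (2) says that all of $u_1,u_2,y_1,y_2$ are present.

A performance channel is *regular* if $G_{zu}$, $G_{zu_2}$, $G_{yd}$, and $G_{y_1d}$ have constant rank on the extended axis. This holds, for example, when all inputs are penalized and all sensors have their own noise.

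## III. Performance Limits for a Single Designer

### A. Optimality of Linear Retrofit Control

Our lower bounds rest on one observation. If good performance forces a visible response to a signal that the environment can imitate, then the environment can replay that signal with growing amplitude. Building a destabilizing operator window by window is familiar from converse small-gain theorems [12]. Here one operator works for a whole class of controllers.

**Lemma 2:** Let $y^\circ=\operatorname{col}(0,y_2^\circ)$ and $\psi=\operatorname{col}(\psi_1,0)$ belong to $L_2(\mathbb R)$, partitioned like $y$ and $u$, and let $\eta,c,k,t_*>0$. There is a linear periodic finite-gain $\overline Q$ that makes (5) unstable for every $Q$ of gain $k$ such that

$$\langle S_\tau\psi,Q(y)\rangle\ge\eta a-c\|y-aS_\tau y^\circ\| \tag{7}$$

for all $\tau\ge t_*$, $a>0$, and $y\in L_2[0,\infty)$.

*Proof:* The operators $G_{y_2v}$ and $G_{wu_1}^*$ have dense range in $L_2(\mathbb R)$, because their adjoints are injective. We can thus choose compactly supported $v^\circ$, and then $\ell$, such that $g:=G_{yv}v^\circ$ satisfies

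$$c\|y^\circ-g\|\le\eta/4,\qquad k\|g\|\,\|\psi-G_{wu}^*\ell\|\le\eta/4.$$

Take $h\ge t_*$ with both supports in $[-h,h]$. Since $\|Q(y)\|\le k\|y-aS_\tau g\|+ka\|g\|$, inequality (7) gives, for $\tau\ge h$,

$$\langle S_\tau\ell,G_{wu}Q(y)\rangle\ge\eta a/2-c_1\|y-aS_\tau g\|_{\tau+h}, \tag{8}$$

where $c_1=c+k\|\psi-G_{wu}^*\ell\|$. The norm may be truncated because the left side does not depend on $y$ after time $\tau+h$. For the same reason, (8) holds for locally square-integrable $y$.

Put $\tau_i=(2i+1)h$, $M=2+4c_1\|g\|/\eta$, and

$$\overline Q(w)=\frac{4M}{\eta}\sum_{i\ge0}\langle S_{\tau_i}\ell,w\rangle\,S_{\tau_{i+1}}v^\circ.$$

This operator is linear, causal, $2h$-periodic, and of finite gain. For $n_w=0$ and $n_y=S_{\tau_0}g$, equation (5) is solved uniquely, window by window. The argument of $Q$ is $\sum_{i\ge0}a_iS_{\tau_i}g$, where $a_0=1$ and $a_{i+1}=(4M/\eta)\langle S_{\tau_i}\ell,G_{wu}u\rangle$.

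Suppose that $a_{j+1}\ge Ma_j$ for all $j<i$. Then $\sum_{j<i}a_j\le a_i/(M-1)$, and (8) yields

$$a_{i+1}\ge\frac{4M}{\eta}\Bigl(\frac\eta2-\frac{c_1\|g\|}{M-1}\Bigr)a_i\ge Ma_i.$$

Hence $a_i\to\infty$, so $u\notin L_2$ although $n_y\in L_2$. ∎

**Theorem 1:** Suppose that (2) fails and the performance channel is regular. Then $J_{\rm nl}=J_{\rm lin}$. More precisely, for each $\gamma<J_{\rm lin}$ and each $k$, a single linear periodic finite-gain environment destabilizes every controller that attains the level $\gamma$ with constant $k$.

The proof is in Appendix A. When (2) fails, the linear problem is an ordinary model-matching problem. Its value is certified by a single disturbance, which forces the response (7).

**Remark 1:** In the power system example of [1], $u$ is scalar, so (2) fails. By Theorem 1, the output-rectifying structure used there loses nothing against nonlinear time-varying retrofit controllers, for any regular performance channel of a stable linearized subsystem.

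### B. Exact Optimum for a Doubly Redundant Class

We next consider the performance channels

$$G_{zd}=A,\qquad G_{zu}=\begin{bmatrix}I&B\end{bmatrix},\qquad G_{yd}=\begin{bmatrix}C\\I\end{bmatrix}, \tag{9}$$

where $A,B,C\in\mathcal{RH}_\infty$, and $B$ and $C$ are square and nonsingular on the extended axis. These channels are regular. The actuator and sensor exposed to the environment are ideal, while the hidden actuator and the rectified output may be nonminimum phase. From $Q_{12}=0$,

$$J_{\rm lin}=\inf_{X,Y\in\mathcal{RH}_\infty}\|A+BX+YC\|_\infty .$$

Define the pointwise counterpart

$$\rho:=\sup_{\Re s>0}\ \min_{X,Y}\|A(s)+B(s)X+YC(s)\|=\sup_{\Re s>0}\|\Pi_B(s)A(s)\Pi_C(s)\|. \tag{10}$$

Here $X,Y$ are complex matrices, and $\Pi_B(s)$ and $\Pi_C(s)$ are the orthogonal projections onto $\ker B(s)^*$ and $\ker C(s)$. Multiplying by these projections shows that the minimum is at least $\|\Pi_BA\Pi_C\|$. With $\dagger$ denoting the pseudoinverse, equality holds at

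$$X=-B(s)^\dagger A(s),\qquad Y=-\Pi_B(s)A(s)C(s)^\dagger. \tag{11}$$

Only the finitely many common zeros of $\det B$ and $\det C$ contribute to $\rho$.

**Theorem 2:** For the channel (9), the following hold.

**(a)** $J_{\rm nl}\ge\rho$.

**(b)** If all right-half-plane zeros of $\det C$ are real, or if $\rho=0$, then $J_{\rm nl}=\rho$. The infimum is approached by finite-dimensional, time-invariant, Lipschitz controllers that satisfy (1).

In particular, $J_{\rm nl}=0$ if and only if $\rho=0$, whether or not the zeros are real.

For scalar data with real zeros, $J_{\rm lin}$ is the Nevanlinna–Pick value for interpolating $A$ at the common right-half-plane zeros of $B$ and $C$, with multiplicities. In contrast, $J_{\rm nl}$ is just the largest value of $|A|$ at those zeros. These are the norm and the spectral radius of the same element of $\mathcal H_\infty/(B\mathcal H_\infty+C\mathcal H_\infty)$.

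The proof is in Appendix B, and the idea of the construction is as follows. We let $u_1$ use $y_2$, but limit its amplitude by an envelope of $y_1$. This limit matters only while $d$ nearly follows the zero dynamics of $C$. When the zeros are real, such a disturbance resembles a single exponential except during transitions. The hidden actuator can cancel the transitions, so only the pointwise cost remains. A linear controller cannot behave in this way, since its response during a transition is fixed by superposition.

The next lemma makes this precise. Let $F$ be a real square matrix. Let $\mathcal C$ be the space of continuous real functions with $f(ax)=af(x)$ for $a\ge0$, with the maximum norm on the unit sphere $\mathbb S$. Let $\mathcal C^\infty$ be the dense subspace of functions that are smooth away from the origin. These have bounded gradient and are globally Lipschitz. Put

$$(\mathcal Lf)(x)=f'(x)Fx,$$

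so that $\mathcal L$ maps $\mathcal C^\infty$ into itself. Let $\mathcal E$ be the set of real vectors that are sums of complex eigenvectors of $F$ whose eigenvalues share one real part. It is a finite union of invariant subspaces.

**Lemma 3:** Let $\chi$ be a nonzero real polynomial. Every $g\in\mathcal C$ that vanishes on $\mathcal E$ lies in the closure of $\chi(\mathcal L)\mathcal C^\infty$.

The proof is a weighted version of the classical duality between coboundaries and invariant measures.

*Proof:* By the Hahn–Banach theorem, it suffices to show that a finite signed measure $\mu$ on $\mathbb S$ annihilating $\chi(\mathcal L)\mathcal C^\infty$ vanishes on $\Omega=\mathbb S\setminus\mathcal E$. Define a group $U_t$ on complex measures by

$$\int f\,d(U_t\nu)=\int f(e^{Ft}x)\,d\nu(x),\qquad f\in\mathcal C.$$

It multiplies $\nu$ by $|e^{Ft}x|$ and transports the result by a homeomorphism of $\mathbb S$ that preserves $\Omega$. Hence $U_t$ commutes with restriction to $\Omega$, and $U_t\nu$ has total variation $\int|e^{Ft}x|\,d|\nu|$.

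For $f\in\mathcal C^\infty$ we have $\frac{d}{dt}(f\circ e^{Ft})=\mathcal L(f\circ e^{Ft})$. Thus $\chi(d/dt)$ annihilates $t\mapsto\int f\,d(U_t\mu)$. The coefficients of a solution of this equation in the basis $t^ie^{\lambda t}$ are fixed linear combinations of finitely many of its values. Therefore

$$U_t\mu=\sum_{\lambda,i}t^ie^{\lambda t}\mu_{\lambda,i}$$

for finitely many finite complex measures $\mu_{\lambda,i}$.

Suppose that $\mu|_\Omega\neq0$. Choose $\lambda$, and then the largest $i$, with $\nu:=\mu_{\lambda,i}|_\Omega\ne0$. Comparing the coefficients of $t^ie^{\lambda t}$ in $U_\tau U_t\mu=U_{t+\tau}\mu$ on $\Omega$ gives $U_\tau\nu=e^{\lambda\tau}\nu$. With $\sigma=\Re\lambda$, taking total variations gives

$$\int\bigl(|e^{(F-\sigma I)\tau}x|+|e^{-(F-\sigma I)\tau}x|\bigr)\,d|\nu|(x)=2|\nu|(\Omega)$$

for all $\tau$. Decompose $x\in\Omega$ along the generalized eigenspaces of $F$. Some nonzero component either has an eigenvalue with real part different from $\sigma$, or is not an eigenvector. In both cases the integrand tends to infinity as $\tau\to\infty$. This contradicts Fatou's lemma. ∎

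### C. Rank Dichotomy

We can now answer Problem 1 for regular channels.

**Theorem 3:** Let $G_{wu},G_{yv}\in\mathcal{RH}_\infty$ be given. If (2) fails, then $J_{\rm nl}=J_{\rm lin}$ for every regular performance channel. If (2) holds, there is a regular performance channel with

$$J_{\rm lin}=\|G_{zd}\|_\infty=1,\qquad J_{\rm nl}=0.$$

*Proof:* The first claim is Theorem 1. Under (2), select one component of each of $u_1,u_2,y_1,y_2$. On these components use (9) with $A=b$ and $B=C=b^2$, and set the other entries of $G_{zu}$ and $G_{yd}$ to zero. This channel is regular, and (4) gives $J_{\rm lin}=1$. Since $\rho=|b(1)|=0$, the controllers of Theorem 2(b), extended by zero, give $J_{\rm nl}=0$. ∎

## IV. Consequences for Multiple Designers

The nonlinear controllers can be implemented simultaneously, as in [1]. Consider $N$ stable subsystems coupled by $\boldsymbol v=\boldsymbol L\boldsymbol w$, and denote stacked signals and block-diagonal subsystem matrices by bold symbols. For an admissible LTI interaction, the environment parameter is $\overline Q=(I-\boldsymbol L\boldsymbol G_{wv})^{-1}\boldsymbol L$.

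**Proposition 1:** Let each subcontroller $Q^{(i)}$ be Lipschitz with constant $k$ and satisfy (1). For every interaction whose parameter $\overline Q$ has finite gain $\delta$, the network is stable and

$$\|\boldsymbol z\|\le\Bigl(\max_iJ(Q^{(i)})+\delta\beta_z\beta_w\Bigr)\|\boldsymbol d\|,$$

where

$$\beta_z=\|\boldsymbol G_{zv}\|_\infty+k\|\boldsymbol G_{zu}\|_\infty\|\boldsymbol G_{yv}\|_\infty,\qquad
\beta_w=\|\boldsymbol G_{wd}\|_\infty+k\|\boldsymbol G_{wu}\|_\infty\|\boldsymbol G_{yd}\|_\infty .$$

*Proof:* The stacked controller satisfies the hypotheses of Lemma 1, whose proof gives $\|\boldsymbol v\|\le\delta\beta_w\|\boldsymbol d\|$. By the Lipschitz property, $\boldsymbol z$ differs from its value in isolation by at most $\beta_z\|\boldsymbol v\|$. ∎

In all controllers that we construct, $v$ reaches $u$ only through a strictly proper filter. The usual contraction argument on short intervals therefore shows that (5) has a unique solution for every Lipschitz $\overline Q$.

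## V. Explicit Demonstration

We return to (3), for which the controller can be written down. Let $\Lambda=1/(s+1)$ and $0<\varepsilon\le1$, and define

$$\begin{aligned}
p&=\Lambda^2y_2,\qquad q=(s-1)\Lambda^2y_2,\qquad r=\varepsilon^{-2}(1+4\Lambda)^2|y_1|,\\
u_2&=-\frac{4p^2q}{q^2+\varepsilon^2p^2},\qquad u_1=-\operatorname{sat}\bigl(2q+y_1+b^2u_2;\ r\bigr),
\end{aligned} \tag{12}$$

with $u_2=0$ at $p=q=0$. This controller has six states.

**Proposition 2:** The controller (12) is a Lipschitz retrofit controller for (3), and $J\le24\varepsilon$.

*Proof:* Write $u_2=4f(p,q)$, where $f\in\mathcal C^\infty$. The controller consists of stable filters and Lipschitz static maps, and $y_1=0$ implies $u_1=0$. Hence Lemma 1 applies.

In isolation, $\dot p=p+q$ and $\dot q=q+y_1$. With subscripts denoting partial derivatives, put $g=qf_p$ and $h=qg_p$. Euler's identity for homogeneous functions gives

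$$\dot f-f=g+f_qy_1,\qquad \dot g-g=h+g_qy_1 \tag{13}$$

almost everywhere. On the set where $p=q=0$, all terms, including $y_1$, vanish almost everywhere.

Let $\xi=\varepsilon p/q$ and $H(\xi)=\xi^2/(1+\xi^2)$. Then $f=-qH/\varepsilon^2$, $g=-qH'/\varepsilon$, and $h=-qH''$, so

$$f_q=\frac{\xi^2(1-\xi^2)}{\varepsilon^2(1+\xi^2)^2},\qquad
g_q=-\frac{8\xi^3}{\varepsilon(1+\xi^2)^3},\qquad
2q+h=2q\,\frac{\xi^2(6+3\xi^2+\xi^4)}{(1+\xi^2)^3}.$$

Thus $|f_q|\le\varepsilon^{-2}$, $|g_q|\le\varepsilon^{-1}$, and $|2q+h|\le6|q\xi|=6\varepsilon|p|$. These bounds extend to $q=0$, $p\neq0$ by continuity.

From $b=1-2\Lambda$ we obtain $bd=2q+y_1=8\Lambda^2q+(1+2\Lambda+4\Lambda^2)y_1$. From (13) we obtain $b^2f=\Lambda^2[h+g_qy_1]+(\Lambda-2\Lambda^2)[f_qy_1]$. The first argument of the saturation is therefore

$$\hat z=bd+4b^2f=4\Lambda^2[2q+h]+e,$$

where

$$e=(1+2\Lambda+4\Lambda^2)y_1+4\Lambda^2[g_qy_1]+(4\Lambda-8\Lambda^2)[f_qy_1].$$

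Since $\Lambda$ has a positive impulse response, $|e|\le\varepsilon^{-2}(1+6\Lambda+16\Lambda^2)|y_1|\le r$. Consequently,

$$|z|=\max\{|\hat z|-r,0\}\le24\varepsilon\,\Lambda^2|p|,$$

and $\|\Lambda\|_\infty=1$ gives $\|z\|\le24\varepsilon\|d\|$. ∎

Now couple $N$ copies of (3) by any $\boldsymbol L\in\mathcal{RH}_\infty$. With LTI retrofit controllers, the entire map from $\boldsymbol d$ to $\boldsymbol z$ has the form $b(I+b\boldsymbol X)$ with $\boldsymbol X$ stable, so its norm is at least 1 for every $\boldsymbol L$. With (12), the network is again stable for every $\boldsymbol L$. By Proposition 1 its gain is at most $24\varepsilon+c_\varepsilon\|\boldsymbol L\|_\infty$, where $c_\varepsilon$ does not depend on $N$.

**Remark 2:** A large gap does not require free actuation or noiseless sensors. Append $\mu u$ to $z$, and add $\mu n$ to $y$ with $n$ counted as a disturbance. Then $J_{\rm lin}\ge1$ still holds, while the Lipschitz controller (12) gives $J\le24\varepsilon+O(\mu)$ for fixed $\varepsilon$. The ratio of the two optima thus tends to infinity as $\mu\to0$.

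## VI. Concluding Remarks

For stable subsystems, finite-gain environments, and regular performance channels, the ranks of $G_{wu}$ and $G_{yv}$ decide whether the linear retrofit controllers of [1] are always optimal. They are when (2) fails. When (2) holds, they can be unable to reduce a gain that nonlinear solutions of the same constraint make arbitrarily small.

Three questions are not settled here. We have not determined $J_{\rm nl}$ for general doubly redundant channels, including (9) with nonreal zeros and $\rho>0$. We do not claim our lower bounds for nonlinear controllers that need to tolerate only LTI environments. Finally, although stability holds at every coupling strength, we guarantee an advantage for the entire network only under sufficiently weak coupling.

## Appendix A: Proof of Theorem 1

We use the model-matching distance formula [13, Sec. 8.1]. Let $T_0,T_1,T_2\in\mathcal{RH}_\infty$, with $T_1$ and $T_2$ of constant rank on the extended axis. Then

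$$\inf_{X\in\mathcal{RH}_\infty}\|T_0+T_1XT_2\|_\infty=\sup|\langle\varphi,T_0d\rangle|, \tag{14}$$

where the supremum is over unit vectors $d,\varphi\in L_2(\mathbb R)$ with $P_-T_2d=0$ and $P_+T_1^*\varphi=0$. Real signals suffice because the data are real. If $T_1$ or $T_2$ is zero or empty, (14) follows by shifting compactly supported signals.

Since (2) fails, $J_{\rm lin}$ is the left side of (14) with $T_0=G_{zd}$ and one of the following choices:

1. $u_2$ is absent, and $(T_1,T_2)=(G_{zu},G_{y_1d})$.
2. $y_1$ is absent, and $(T_1,T_2)=(G_{zu_2},G_{yd})$.
3. $u_1$ or $y_2$ is absent, and $(T_1,T_2)=(G_{zu},G_{yd})$.

Fix $\gamma<J_{\rm lin}$ and $k>0$. Choose $d^\circ,\varphi$ as in (14) with $\langle\varphi,G_{zd}d^\circ\rangle=-(\gamma+2\eta)$ and $\eta>0$. Put $\bar y=G_{yd}d^\circ$ and $\bar\psi=G_{zu}^*\varphi$.

Let $Q$ attain $\gamma$ with constant $k$. Apply (6) to $d=aP_+S_\tau d^\circ$ and $n=y-G_{yd}d$, and pair the output with $S_\tau\varphi$. This gives

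$$\langle S_\tau\bar\psi,Q(y)\rangle\ge2\eta a-k\|y-aS_\tau\bar y\|-a\bigl(\|G_{zd}\|_\infty+k\|G_{yd}\|_\infty\bigr)\|d^\circ\|_{-\tau}.$$

The last norm tends to zero as $\tau\to\infty$. Hence there is $t_*>0$, independent of $Q$, such that

$$\langle S_\tau\bar\psi,Q(y)\rangle\ge\eta a-k\|y-aS_\tau\bar y\|,\qquad\tau\ge t_*. \tag{15}$$

In case 1, $P_+\bar\psi=0$, so the left side does not depend on $y$ after time $\tau$. Replacing that part of $y$ by $aS_\tau\bar y$ gives (7) with $\psi=\bar\psi$ and $y^\circ=P_-\bar y$. The first block of $y^\circ$ is zero, as required.

In case 2, $P_-\bar y=0$, so $\|Q(y)\|_\tau\le k\|y-aS_\tau\bar y\|$. Hence (7) holds with $y^\circ=\bar y$, $\psi=P_+\bar\psi$, and $c=k+k\|\bar\psi\|$. The second block of $\psi$ is zero, as required.

In both cases the data do not depend on $Q$, and Lemma 2 supplies the environment.

In case 3, both $P_+\bar\psi$ and $P_-\bar y$ vanish. Taking $y=aS_\tau\bar y$ in (15) gives $0\ge\eta a$, so no controller attains $\gamma$. This last case is the classical conclusion of [6]. ∎

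## Appendix B: Proof of Theorem 2

### A. Lower Bound

Fix $0\le\gamma<\rho$ and $k$, and let $Q$ attain $\gamma$ with constant $k$. By (10), there are $\zeta=\sigma+j\omega$ with $\sigma>0$ and unit vectors $\xi,\phi$ such that

$$C(\zeta)\xi=0,\qquad\phi^*B(\zeta)=0,\qquad\phi^*A(\zeta)\xi=-\rho.$$

If $\omega=0$, take the vectors real and put $m_0=1$. Otherwise put $m_0=1/2$. For $T\ge1$, define

$$d^\circ(t)=\Re(\xi e^{\zeta t}),\qquad\varphi(t)=\Re(\phi e^{-\bar\zeta t})$$

on $[0,T]$, and let both vanish elsewhere. We verify (7) for $y^\circ=\operatorname{col}(0,d^\circ)$ and $\psi=\operatorname{col}(\varphi,0)$ when $T$ is large.

Given $y$, $a$, and $\tau\geq0$, let $u=Q(y)$. Divide all signals by $a$ and move the time origin to $\tau$. This preserves the gain bound and (6). Put $\delta=\|y-y^\circ\|$ and $z=Ad^\circ+u_1+Bu_2$. Implied constants below are independent of $T,y,a,\tau$.

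On $[0,T]$, the response of $W\in\mathcal{RH}_\infty$ to $d^\circ$ is $\Re(W(\zeta)\xi e^{\zeta t})$ plus a fixed, exponentially decaying transient. Hence

$$\|Cd^\circ\|_T=O(1),\qquad\langle\varphi,Ad^\circ\rangle=-\rho m_0T+O(1). \tag{16}$$

Also, $\|e^{-\sigma t}d^\circ\|^2$ and $\|e^{\sigma t}\varphi\|^2$ both equal $m_0T+O(1)$.

We first bound $z$. Applying (6) with $n=y-G_{yd}d^\circ$ gives

$$\|z\|_t\le\gamma\|d^\circ\|_t+O(1+\delta),\qquad 0\le t\le T.$$

Let $\mu$ be the probability measure on $[0,T]$ with $\mu([t,T])=e^{-2\sigma t}$. For any signal $g$, Fubini's theorem gives $\int_0^Te^{-2\sigma t}|g|^2dt=\int\bigl(\int_0^t|g|^2\bigr)d\mu(t)$. Minkowski's inequality in $L_2(\mu)$ therefore yields

$$\Bigl(\int_0^Te^{-2\sigma t}|z|^2dt\Bigr)^{1/2}\le\gamma\|e^{-\sigma t}d^\circ\|+O(1+\delta).$$

By the Cauchy–Schwarz inequality,

$$|\langle\varphi,z\rangle|\le\gamma m_0T+O(\sqrt T)(1+\delta). \tag{17}$$

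We next bound the effect of $u_2$. Its part before time 0 has norm at most $k\delta$, and its part after $T$ does not affect $\langle\varphi,Bu_2\rangle$. Let $\tilde u$ be its part on $[0,T]$, so that $\|\tilde u\|\le k\delta+O(e^{\sigma T})$. Since $\phi^*B(\zeta)=0$,

$$\langle\varphi,B\tilde u\rangle=\Re\int_0^Te^{-\zeta t}\phi^*(B\tilde u)\,dt=-\Re\int_T^\infty e^{-\zeta t}\phi^*(B\tilde u)\,dt=O(e^{-\sigma T})\|\tilde u\|.$$

Thus $\langle\varphi,Bu_2\rangle=O(1+\delta)$. Combining this with (16) and (17), we obtain, for some constant $c_2>0$,

$$\langle\varphi,u_1\rangle\ge(\rho-\gamma)m_0T-c_2\sqrt T-c_2\sqrt T\,\delta.$$

For a sufficiently large fixed $T$, this is (7). By Lemma 2, $Q$ is not a retrofit controller. This proves (a).

### B. Construction

Let $\chi_C$ and $\chi_B$ be the monic polynomials formed by the right-half-plane zeros of $\det C$ and $\det B$, with multiplicities. Denote their degrees by $l$ and $m$, and put

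$$\theta_C=\frac{\chi_C}{(s+1)^l},\qquad\theta_B=\frac{\chi_B}{(s+1)^m}.$$

By Cramer's rule, $\theta_CC^{-1}$ and $\theta_BB^{-1}$ belong to $\mathcal{RH}_\infty$. If $l=0$, then $Y=-AC^{-1}$ gives $J_{\rm lin}=0$, so assume $l\ge1$.

*1) Zero dynamics.* Let $p=(s+1)^{-l}y_2$ and $x=\operatorname{col}(p,\dot p,\dots,p^{(l-1)})$. Then

$$\dot x=Fx+\operatorname{col}(0,\dots,0,\theta_Cy_2), \tag{18}$$

where $F$ is the block companion matrix of $\chi_CI$.

For $W\in\mathcal{RH}_\infty$, let $P_W$ be the real matrix polynomial of degree less than $l$ that interpolates $(s+1)^lW$ at the roots of $\chi_C$, with multiplicities. Define a constant matrix $W^\flat$ by $W^\flat x=P_W(d/dt)p$. Then

$$Wy_2-W^\flat x=\widetilde W\theta_Cy_2\quad\text{for some }\widetilde W\in\mathcal{RH}_\infty. \tag{19}$$

An eigenvector of $F$ has the form $x=\operatorname{col}(p_0,\zeta p_0,\dots,\zeta^{l-1}p_0)$ with $\chi_C(\zeta)=0$. It therefore satisfies

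$$W^\flat x=W(\zeta)I^\flat x. \tag{20}$$

*2) Static nonlinearity.* The minimizers (11) respect complex conjugation. We can thus interpolate them at the distinct roots of $\chi_C$ by $X,Y\in\mathcal{RH}_\infty$, for instance by polynomials in $1/(s+1)$. Then $A_0=A+BX+YC$ satisfies $\|A_0(\zeta)\|\le\rho$ at every root.

Under either hypothesis of (b), we have $|A_0^\flat x|\le\rho|I^\flat x|$ on $\mathcal E$. Indeed, if the roots are real, every nonzero element of $\mathcal E$ is an eigenvector, and (20) applies. If $\rho=0$, then $A_0^\flat$ annihilates all eigenvectors and hence their sums.

It follows that $\operatorname{sat}(A_0^\flat x;\rho|I^\flat x|)-A_0^\flat x$ has components in $\mathcal C$ and vanishes on $\mathcal E$. For any $\varepsilon>0$, Lemma 3 gives a vector function $f$ with components in $\mathcal C^\infty$ such that

$$|A_0^\flat x+(\chi_B(\mathcal L)f)(x)|\le\rho|I^\flat x|+\varepsilon|x|\quad\text{for all }x. \tag{21}$$

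*3) Controller.* With $c,\alpha>0$ to be chosen, define

$$\begin{aligned}
\hat d&=I^\flat x+\theta_CC^{-1}y_1,& u_2&=X\hat d+\theta_BB^{-1}\bigl[((\mathcal L+1)^mf)(x)\bigr],\\
\hat z&=A\hat d+Bu_2,& u_1&=-\operatorname{sat}(\hat z;r),\qquad r=c\Bigl(1+\frac1{s+\alpha}\Bigr)|y_1|.
\end{aligned}$$

This controller is finite-dimensional, time-invariant, and Lipschitz. If $y_1=0$, then $u_1=0$. Hence (1) holds, and it is a retrofit controller by Lemma 1.

*4) Performance.* In isolation, $y_1=Cd$ and $y_2=d$. Since $I^\flat x=(1-\theta_C)y_2$, we have $\hat d=d$.

For signals depending on $d$, write $g\simeq h$ if

$$|g-h|\le c'\Bigl(1+\frac1{s+\alpha'}\Bigr)|y_1|$$

almost everywhere, for some $c',\alpha'>0$ independent of $d$. This relation is preserved by sums. It is also preserved by filters in $\mathcal{RH}_\infty$, since a convolution of decaying exponentials is bounded by a multiple of a slower one. We have $\theta_Cd=\theta_CC^{-1}y_1\simeq0$, so (19) gives $Wd\simeq W^\flat x$.

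For $g\in\mathcal C^\infty$, the signal $g(x)$ is absolutely continuous and starts at zero. By (18) and the boundedness of the gradient,

$$\tfrac{d}{dt}g(x)\simeq(\mathcal Lg)(x).$$

On the set where $x=0$, both sides vanish almost everywhere. Adding $g(x)$ to both sides and filtering by $1/(s+1)$ yields

$$g(x)\simeq\frac1{s+1}\bigl[((\mathcal L+1)g)(x)\bigr].$$

By iteration, $(s+1)^{-i}[((\mathcal L+1)^mf)(x)]\simeq((\mathcal L+1)^{m-i}f)(x)$ for $0\le i\le m$. Expanding $\theta_B$ in powers of $1/(s+1)$, we obtain

$$\theta_B\bigl[((\mathcal L+1)^mf)(x)\bigr]\simeq(\chi_B(\mathcal L)f)(x).$$

Consequently,

$$\hat z=A_0d-Yy_1+\theta_B\bigl[((\mathcal L+1)^mf)(x)\bigr]\simeq A_0^\flat x+(\chi_B(\mathcal L)f)(x).$$

The signal $\hat z$ does not depend on $c$ or $\alpha$. By (21) and $I^\flat x\simeq d$, we can therefore choose these constants so that $|\hat z|\le\rho|d|+\varepsilon|x|+r$ for every $d$. Since $z=\hat z+u_1$,

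$$|z|=\max\{|\hat z|-r,0\}\le\rho|d|+\varepsilon|x|.$$

The filter from $d$ to $x$ is stable and independent of $\varepsilon$. Hence $J\le\rho+O(\varepsilon)$, which together with (a) proves (b). ∎
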